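# Sharp Pruning Rates for Identity Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral pruning compresses a recurrent neural network (RNN) when the covariance of its hidden states has quickly decaying eigenvalues. It works especially well for ReLU networks initialized with the identity recurrent matrix, although its error bound grows exponentially with the sequence length $T$. We ask how much compressibility the identity recurrence itself guarantees. For input dimension $d$, arbitrary input and output weights, and arbitrary data, we prove that the $k$-th eigenvalue is $O(k^{-1-3/(d-1)})$ and that $r$ nodes suffice for root mean square error $O(r^{-1/2-3/(2(d-1))})$. These are the optimal rates of a single feedforward layer, and they do not depend on $T$. The worst-case error over input sequences does depend on $T$. We determine it up to a factor $\sqrt{\log r}$ and find three regimes, with transitions at $T=r^{(d-2)/(2d-2)}$ and $T=r$. This extends the theory of approximating zonoids by zonotopes, which is the case $T=1$.

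## 1 Introduction

An RNN evaluates the same hidden layer at every time step, so removing a hidden node saves computation at every step. The error caused by the removal can also accumulate, and this is the main difficulty in the theory of RNN pruning.

Furuya et al. [8] extended the spectral pruning of Suzuki et al. [23] to RNNs. Their method selects nodes using the time-averaged covariance matrix $\widehat\Sigma$ of the hidden states. Their generalization bound is useful when the eigenvalues of $\widehat\Sigma$ decay quickly, which they observe experimentally. Their best results are for the IRNN of Le et al. [10], a ReLU network whose recurrent matrix is initialized as the identity. For the identity matrix of size $m$, however, their bound contains a factor of at least $(2m)^{T-2}$ [8, Theorem F.1].

In this paper we study the following question.

> *Does the identity recurrence force a network to be compressible, and how does the best pruning error depend on the sequence length?*

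Our starting point is that the hidden nodes of such a network evaluate the support function of one polytope, the convex hull of the past input path. Pruning is therefore a quadrature problem for support functions of polytopes with at most $T+1$ vertices. Write $D=d-1$, and normalize the weights and the diameter of the input path. Our contributions are as follows.

- We give a pruning algorithm that keeps $r$ nodes and has root mean square error $O(r^{-1/2-3/(2D)})$ on every data set. It implies eigenvalue and generalization bounds that are independent of $m$ and $T$ (Section 4.1).
- We show that the optimal error over all input sequences is, up to a factor $\sqrt{\log r}$,
$$
\mathcal E(r,T):=\begin{cases}
T^{\frac12}\,r^{-\frac12-\frac3{2D}}, & T\le r^{\frac12-\frac1{2D}},\\[2pt]
(T/r)^{\frac12-\frac1d}\,r^{-\frac2D}, & r^{\frac12-\frac1{2D}}\le T\le r,\\[2pt]
r^{-\frac2D}, & T\ge r.
\end{cases}\tag{1.1}
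$$
This is our main result (Theorem 4.6). Retraining the input weights improves the rate by at most logarithmic factors.

These results assume that the recurrent matrix equals the identity. The first extends to trained diagonal matrices (Proposition 4.4). The experiments in [8] train the whole recurrent matrix, and our error bounds do not cover that case.

## 2 Related Works

Bounds for RNNs that are uniform in $T$ usually rest on contractivity, which makes a network forget old inputs [18]. The identity recurrence is not contractive. For recent work on compressing nonlinear RNNs, see [7, 20]. We know of no earlier sharp pruning rates for the identity recurrence.

For $T=1$, our problem is the approximation of a zonoid by a zonotope, or equivalently the compression of a shallow ReLU network [1]. Bourgain, Lindenstrauss and Milman [2] proved the lower bound $r^{-1/2-3/(2D)}$. Matoušek [17] matched it up to a logarithm in low dimensions, which Siegel [21] removed. At the other extreme, $r^{-2/D}$ is the classical rate for integrating convex functions against Lebesgue measure [9]. Theorem 4.6 treats arbitrary measures and describes the passage between these two rates. To our knowledge, this dependence on $T$ is new.

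In mean square, Makovoz [16] and Siegel and Xu [22] combine local approximation with random sampling. If a node depends on its $D$ parameters with smoothness $s$, they obtain the exponent $1/2+s/D$. For arbitrary data, our nodes only have $s=1$. We show that convexity gives the exponent corresponding to $s=3/2$, provided that the partition of the nodes is adapted to the data.

Several ingredients are borrowed. The scalar recursion is Lindley's [13]. Discretizing a point together with its normal vector goes back to Dudley [6]. Repeated thinning by partial coloring follows [17, 21]. Our lower bound combines independent caps as in Schmidt [19], separation of directions in frequency as for curvelets [4], and counting of sign patterns as in Maiorov [15]. The main new steps are Lemmas A.1, D.1 and E.1 and the construction in Appendix F.

## 3 Pruning Algorithm

Fix $d\ge2$ and put $D=d-1$. The constants $c,C$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $d$. Unmarked vector norms are Euclidean.

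In this paper, an *IRNN* is a network
$$
h_t=\sigma(h_{t-1}+W^ix_t),\qquad f_t=\langle a,h_t\rangle,\qquad h_0=0,
$$
where $\sigma$ is the ReLU, $a\in\mathbb R^m$, and $W^i$ has rows $w_1,\dots,w_m\in\mathbb R^d$. A bias can be included as a constant input coordinate. We measure the network by its path norm, and a sequence $X=(x_t)_{t=1}^T$ by the diameter of its path:
$$
V(f):=\sum_{j=1}^m|a_j|\,\|w_j\|,\qquad R(X):=\max_{1\le s\le t\le T}\|x_s+\dots+x_t\|.
$$

**(i) Hidden states.** Let $H_K(w)=\max_{v\in K}\langle w,v\rangle$ denote the support function of a compact convex set $K$. Put
$$
K_t:=\operatorname{conv}\{0,\ x_t,\ x_t+x_{t-1},\ \dots,\ x_t+\dots+x_1\}.
$$

**Lemma 3.1.** *We have $h_{t,j}=H_{K_t}(w_j)$. Conversely, every polytope $K=\operatorname{conv}\{v_0,\dots,v_T\}$ with $v_0=0$ equals $K_T$ for a sequence with $R(X)=\operatorname{diam}K$.*

*Proof.* Since $K_t=\operatorname{conv}(\{0\}\cup(K_{t-1}+x_t))$, we have $H_{K_t}(w)=\max\{0,H_{K_{t-1}}(w)+\langle w,x_t\rangle\}$. For the converse, take $x_{T-l+1}=v_l-v_{l-1}$. ∎

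In particular, $R(X)$ is the largest activation that $X$ can produce in a node with unit weight vector.

**(ii) Information losses.** Given sequences $X^1,\dots,X^n$, let $\|\cdot\|_{n,T}$ be the root mean square over samples and times, and let $\widehat\Sigma=\frac1{nT}\sum_{i,t}h^i_t(h^i_t)^\top$. For $J\subset[m]$, the unregularized input and output information losses of [8] are
$$
L^{(A)}(J):=\min_A\|h-Ah_J\|_{n,T}^2,\qquad
L^{(B,o)}(J):=\min_\beta\|\langle a,h\rangle-\langle\beta,h_J\rangle\|_{n,T}^2 .
$$

**(iii) Compressed IRNNs.** A *pruning* of $f$ on $J$ is an IRNN with input weights $(w_j)_{j\in J}$ and arbitrary output weights. Its hidden state is $h_J$.

**(iv) Selection of nodes.** We group nodes that have nearby weights and whose maximizing vertices of $K_t$ are nearby on average. Within a group, the hidden states nearly satisfy the same linear relations as the weights. We discard nodes with $w_j=0$ and write $c_j=\|w_j\|_\infty$.

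**Algorithm 1.** The input is an IRNN, data with $R(X^i)\le R$, and a budget $r$. Set $\delta=Cr^{-1/D}$ with $C$ large. If $\delta>1$, return the zero network.

1. Compute $s^i_{t,j}=(s^i_{t-1,j}+x^i_t)\mathbf 1[h^i_{t,j}>0]$, starting from $s^i_{0,j}=0$. Let $\bar s_j$ be its average over $i$ and $t$.
2. Assign node $j$ to a facet of $[-1,1]^d$ containing $w_j/c_j$. Let $z_j\in[-2,2]^D$ be $w_j/c_j+\bar s_j/R$ with the coordinate normal to this facet deleted. Partition $[-2,2]^D$ into $O(\delta^{-D})$ cubes of diameter at most $\delta$. Group the nodes by their facet and by the cube containing $z_j$.
3. In each group, choose from the vectors $w_j/c_j$ a basis of their span with maximal volume. Let $J_1$ be the set of chosen nodes. Expand $w_j=\sum_vA_{jv}w_v$ over the chosen nodes of its group.
4. Put $B=\sum_j|a_j|c_j$ and $r'=\lfloor r/2\rfloor$. Draw $j_1,\dots,j_{r'}$ independently with probabilities $|a_j|c_j/B$. Return $J=J_1\cup\{j_1,\dots,j_{r'}\}$ and
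$$
f^\sharp=\langle a,Ah_{J_1}\rangle+\frac B{r'}\sum_{l=1}^{r'}\frac{\operatorname{sgn}a_{j_l}}{c_{j_l}}\,(h-Ah_{J_1})_{j_l}.
$$
If $B=0$, omit the sampling.

**Remark 3.2.** The least squares reconstruction of [8] reproduces $h_J$ exactly on the training data. For a diagonal recurrent matrix, their compressed network therefore has hidden state $h_J$ and squared error $L^{(B,o)}(J)$ on these data. Our bounds on $L^{(B,o)}$ thus apply to spectral pruning with our set $J$, or with a set minimizing this loss. We do not analyze their greedy search.

## 4 Error Bounds for Compressed IRNNs

Section 4.1 bounds the error averaged over the data. Section 4.2 treats the error on all input sequences.

### 4.1 Information losses and generalization error

**Theorem 4.1.** *Let $\widehat f$ be an IRNN, let $R(X^i)\le R$ for all $i$, and let $r\ge1$. With probability at least $1/2$, Algorithm 1 returns a pruning $f^\sharp$ on a set $J$ with $|J|\le r$ such that $V(f^\sharp)\lesssim V(\widehat f)$ and*
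$$
L^{(A)}(J)\lesssim R^2\|W^i\|_F^2\,r^{-3/D},\qquad
L^{(B,o)}(J)\le\|\widehat f-f^\sharp\|_{n,T}^2\lesssim R^2V(\widehat f)^2\,r^{-1-3/D}.
$$

The reconstruction error of a normalized node is at most $O(\delta)$, because nodes are Lipschitz in their weights. By convexity, its mean absolute value is only $O(\delta^2)$. Its mean square is therefore $O(\delta^3)$. The proof is in Appendices A and B.

**Corollary 4.2.** *The eigenvalues $\widehat\mu_1\ge\widehat\mu_2\ge\cdots$ of $\widehat\Sigma$ and the degrees of freedom satisfy*
$$
\widehat\mu_k\lesssim R^2\|W^i\|_F^2\,k^{-1-3/D},\qquad
\widehat N(\lambda):=\sum_k\frac{\widehat\mu_k}{\widehat\mu_k+\lambda}\lesssim\Big(\frac{R^2\|W^i\|_F^2}{\lambda}\Big)^{\frac{D}{D+3}}.
$$

For example, a scalar input with a bias has $d=2$, so the eigenvalues decay at least as fast as $k^{-4}$ on every data set.

The exponents are already optimal for $T=1$. The eigenvalue exponent is that of the ReLU kernel on the sphere [1]. The output exponent is optimal among networks of bounded path norm [22].

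For labels $Y_t$ and a loss $\psi$, let $\Psi(f)=\mathbb E\frac1T\sum_t\psi(Y_t,f_t)$ be the generalization error, and let $\widehat\Psi(f)$ be its empirical version.

**Theorem 4.3.** *Let the labeled sequences be i.i.d. with $R(X)\le R$. Suppose that $\psi(Y,\cdot)$ is $\rho_\psi$-Lipschitz and $|\psi(Y,0)|\le R_y$. Fix $V>0$ and $\epsilon\in(0,1/2)$. With probability at least $1-\epsilon$, every IRNN $\widehat f$ with $V(\widehat f)\le V$ and every $f^\sharp$ satisfying the conclusions of Theorem 4.1 obey*
$$
\Psi(f^\sharp)\le\widehat\Psi(\widehat f)+C\rho_\psi VR\,r^{-\frac12-\frac3{2D}}+C(\rho_\psi VR+R_y)\sqrt{\frac{\log(1/\epsilon)}n}.
$$

The proof is in Appendix B. Compared with [8, Theorem 4.8], the bias term is explicit, the variance term does not grow with $r$, and the constants involve neither $m$ nor $T$.

We can also give each node its own recurrent weight, as in the IndRNN [12].

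**Proposition 4.4.** *Replace the recursion by $h_t=\sigma(\Gamma h_{t-1}+W^ix_t)$, where $\Gamma$ is diagonal with entries in $[0,1]$. For every $r\ge1$ there is a set $J$ with $|J|\le r$ and*
$$
L^{(A)}(J)\lesssim R^2\|W^i\|_F^2\Big(\frac{\log 2T}r\Big)^{3/d},\qquad
L^{(B,o)}(J)\lesssim\frac{R^2V(\widehat f)^2}{r}\Big(\frac{\log 2T}r\Big)^{3/d}.
$$

The proof is in Appendix C.

**Remark 4.5.** Consider a general ReLU RNN with recurrent matrix $W^h$ and bias $b$. Suppose that $[\,W^h-\Gamma,\ W^i,\ b\,]=WZ$, where $W$ has $d$ columns. Then $h_t=\sigma(\Gamma h_{t-1}+W\tilde x_t)$ with $\tilde x_t=Z(h_{t-1},x_t,1)$. Our bounds on the two information losses therefore hold with $W$ and $\tilde x$ in place of $W^i$ and $x$. In this case pruning also changes $\tilde x$, so the losses alone no longer bound the error of the compressed network.

### 4.2 Error on all input sequences

Define
$$
\|f\|_{\infty,T}:=\sup\{|f_t(X)|:\ t\le T,\ R(X)\le1\},\qquad
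e(r,T):=\sup_{V(f)\le1}\ \inf_{f^\sharp}\|f-f^\sharp\|_{\infty,T}.
$$
Here $f$ ranges over IRNNs of any width, and $f^\sharp$ ranges over its prunings with at most $r$ nodes. Recall $\mathcal E$ from (1.1). It is the minimum of the three expressions there.

**Theorem 4.6.** *Let $r\ge2$.*

1. *For all $T\ge1$, we have $e(r,T)\lesssim\mathcal E(r,T\log r)$. The pruning can be chosen with path norm at most $\sqrt d$ and without reversing the sign of any output weight.*
2. *For $T\ge2^d$, we have $e(r,T)\gtrsim\mathcal E(r,T)$. This lower bound holds for an IRNN with $O(r)$ nodes.*
3. *For $T\ge2^d$, some IRNN $f$ with $V(f)\le1$ satisfies $\|f-f^\sharp\|_{\infty,T}\gtrsim\mathcal E(r\log r,T)$ for every IRNN $f^\sharp$ with $r$ nodes, whatever its weights.*

The bounds in parts 1 and 2 differ by at most $C\sqrt{\log r}$. They agree up to constants when $T\ge r$ or $d=2$. For $d=3$, the three rates are
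$$
T^{1/2}r^{-5/4},\qquad T^{1/6}r^{-7/6},\qquad r^{-1},
$$
with transitions at $T=r^{1/4}$ and $T=r$. The proof of part 1 also allows $T=\infty$, so a single pruning has error $O(r^{-2/D})$ on sequences of all lengths. The proofs are in Appendices D–F.

The regimes can be understood as follows. The retained nodes resolve the support function at scale $\delta=r^{-1/D}$, and the error comes from its creases. A short sequence can place about $T$ pieces of sharp crease independently, which costs a factor $\sqrt T$. Beyond $T=\delta^{-(D-1)/2}$, convexity forces additional creases to be weaker. At $T\asymp r$ they are as dense as the nodes, and the error stops growing.

**Remark 4.7.** By Lemma 3.1 and approximation by discrete measures, part 1 has a purely geometric form. Every probability measure on $S^{d-1}$ has an $r$-point quadrature with nonnegative weights and error $O(\mathcal E(r,T\log r))$ on the support functions of all polytopes in the unit ball with at most $T+1$ vertices, one of them at the origin. Such integrals include the mean width and, up to normalization, the mixed volumes with $d-1$ copies of a fixed convex body.

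## Future Work

We have not removed the factor $\sqrt{\log r}$ for $d\ge3$ and $T<r$. It is unnecessary for $T=1$ [21]. We also do not know whether the rates of Proposition 4.4 are optimal, or how the error propagates through the low-rank feedback in Remark 4.5.

# Appendix

## A Interpolation of Random Convex Functions

Let $\mathcal C_T$ be the set of functions on $[-1,1]^D$ of the form
$$
g(y)=\max_{0\le l\le T}\big(\alpha_l+\langle q_l,y\rangle\big),\qquad\|(\alpha_l,q_l)\|\le1,
$$
and let $\mathcal C_\infty=\bigcup_T\mathcal C_T$. These functions are convex and $1$-Lipschitz.

Parametrize a facet of $[-1,1]^d$ as $w(y)$, where $y\in[-1,1]^D$ lists the free coordinates. Suppose $R(X)\le R$. For a node with $w_j=c_jw(y_j)$, Lemma 3.1 gives
$$
h_{t,j}=Rc_j\,g(y_j),\qquad g:=H_{K_t}(w(\cdot))/R\in\mathcal C_T.\tag{A.1}
$$
For a function $u$ on a cube, write
$$
\omega_\delta(u):=\sup\{|u(y)-u(y')|:\ \|y-y'\|\le\delta\}.
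$$

**Lemma A.1.** *Let $1\le k\le d$, $y_1,\dots,y_N\in[-1,1]^k$ and $0<\delta\le1$. Let $g$ be a random convex $1$-Lipschitz function taking finitely many values. There are a set $J\subset[N]$ with $|J|\lesssim\delta^{-k}$ and functionals*
$$
L_ju=u(y_j)-\sum_{v\in J}\lambda_{jv}u(y_v),\qquad j\in[N],
$$
*with the following properties.*

*(a) Each $L_j$ vanishes on affine functions. At most $k+1$ of its coefficients $\lambda_{jv}$ are nonzero, and these have $|\lambda_{jv}|\le1$ and $\|y_v-y_j\|\le\delta$. In particular, $|L_ju|\lesssim\omega_\delta(u)$ for every $u$.*

*(b) We have $\mathbb E|L_jg|\lesssim\delta^2$ and $\mathbb E|L_jg|^2\lesssim\delta^3$.*

*Proof.* Choose subgradients $q_j$ of $g$ at $y_j$ with $\|q_j\|\le1$, and put $\bar q_j=\mathbb Eq_j$. Partition $[-2,2]^k$ into $O(\delta^{-k})$ cubes of diameter at most $\delta$. Group the indices by the cube containing $y_j+\bar q_j$.

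Monotonicity of subgradients gives $\langle\bar q_j-\bar q_v,y_j-y_v\rangle\ge0$. For $j,v$ in one group, expanding $\|(y_j-y_v)+(\bar q_j-\bar q_v)\|^2\le\delta^2$ therefore gives
$$
\|y_j-y_v\|\le\delta,\qquad\langle\bar q_j-\bar q_v,y_j-y_v\rangle\le\delta^2.\tag{A.2}
$$
In each group, choose from the vectors $(1,y_j)$ a basis of their span with maximal volume. Let $J$ consist of the chosen indices, and expand $(1,y_j)=\sum_v\lambda_{jv}(1,y_v)$ in the basis of its group. Cramer's rule gives $|\lambda_{jv}|\le1$. Since $\sum_v\lambda_{jv}=1$, we have $L_ju=\sum_v\lambda_{jv}(u(y_j)-u(y_v))$. This proves (a).

Fix an index $o$ in a group and put $u(y)=g(y)-g(y_o)-\langle q_o,y-y_o\rangle$. For every $j$ in this group, convexity gives
$$
0\le u(y_j)\le\langle q_j-q_o,y_j-y_o\rangle .
$$
Thus $\mathbb E|u(y_j)|\le\delta^2$ by (A.2). Since $L_jg=L_ju$, we get $\mathbb E|L_jg|\le(k+2)\delta^2$. Part (a) gives $|L_jg|\lesssim\delta$, and the second moment bound follows. ∎

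## B Proofs of Theorem 4.1, Corollary 4.2 and Theorem 4.3

*Proof of Theorem 4.1.* If $\delta>1$, then $r$ is bounded and the claims follow from $|h_{t,j}|\le R\|w_j\|$. Assume $\delta\le1$.

By induction, $s^i_{t,j}\in K^i_t$ and $h^i_{t,j}=\langle w_j,s^i_{t,j}\rangle$. Hence $s^i_{t,j}/R$, with the normal coordinate deleted, is a subgradient at $y_j$ of the function $g$ in (A.1). Steps 1–3 are therefore the construction of Lemma A.1 on each facet, with $(i,t)$ uniformly random. For a large enough constant in $\delta$, we have $|J_1|\le r/2$.

The residual $\Delta_j=(h-Ah_{J_1})_j$ equals $Rc_jL_jg$, so
$$
\|\Delta_j\|_{n,T}^2\lesssim R^2c_j^2\delta^3.
$$
Summing over $j$ bounds $L^{(A)}(J_1)$, and hence $L^{(A)}(J)$.

The random term in Step 4 is an average of $r'$ independent terms with mean $\sum_ja_j\Delta_j=\widehat f-\langle a,Ah_{J_1}\rangle$. Each has squared norm $\lesssim B^2R^2\delta^3$. Thus
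$$
\mathbb E\|\widehat f-f^\sharp\|_{n,T}^2\lesssim B^2R^2\delta^3/r'.
$$
Since $B\le V(\widehat f)$, Markov's inequality gives the output bound. Finally, $\sum_v|A_{jv}|c_v\le dc_j$ and $\|w_v\|\le\sqrt d\,c_v$, so $V(f^\sharp)\le\sqrt d\,(2d+1)B$. ∎

*Proof of Corollary 4.2.* Principal components give the best reconstruction of rank $r$. Hence $r\widehat\mu_{2r}\le\sum_{k>r}\widehat\mu_k\le L^{(A)}(J)$. Together with $\widehat\mu_1\le R^2\|W^i\|_F^2$, this gives the first bound. The second follows from $\sum_{k\ge1}\min\{1,zk^{-\alpha}\}\le C_\alpha z^{1/\alpha}$ with $\alpha=1+3/D$. ∎

*Proof of Theorem 4.3.* Lipschitz continuity gives $\widehat\Psi(f^\sharp)\le\widehat\Psi(\widehat f)+\rho_\psi\|\widehat f-f^\sharp\|_{n,T}$. It remains to bound $\Psi-\widehat\Psi$ uniformly over IRNNs of path norm at most $V'=CV$.

Their losses are bounded by $R_y+\rho_\psi V'R$. Apply the bounded differences inequality, symmetrization, and the contraction principle [11, Theorem 4.12] separately for each $t$. With probability at least $1-\epsilon$, the supremum of $\Psi-\widehat\Psi$ is at most
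$$
C\rho_\psi V'\max_{t\le T}\mathbb E\sup_{\|w\|\le1}\Big|\frac1n\sum_{i=1}^n\varepsilon_iH_{K^i_t}(w)\Big|+C(R_y+\rho_\psi V'R)\sqrt{\frac{\log(1/\epsilon)}n},
$$
where the $\varepsilon_i$ are independent random signs. Given the data, the process inside the supremum vanishes at $w=0$ and has subgaussian increments of scale $R\|w-w'\|/\sqrt n$. Dudley's entropy integral over the unit ball of $\mathbb R^d$ bounds its expected supremum by $CR/\sqrt n$. ∎

## C Proof of Proposition 4.4

Fix a sequence and a time $t$, and put $S_u=x_t+\dots+x_{t-u+1}$. Induction and summation by parts show that a node with weights $(w,\gamma)$ has state $\max_{0\le l\le t}\langle w,v_l(\gamma)\rangle$, where $v_0=0$ and
$$
v_l(\gamma)=\sum_{u=0}^{l-1}\gamma^ux_{t-u}=\gamma^{l-1}S_l+(1-\gamma)\sum_{u=1}^{l-1}\gamma^{u-1}S_u .
$$
Let $k_0=\lceil\log_2T\rceil$. Cover $[0,1]$ by the intervals $[1-2^{-k},1-2^{-k-1}]$ for $0\le k<k_0$, together with $[1-2^{-k_0},1]$.

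Consider a complex $\gamma$ whose distance from one of these intervals is at most half its length. For $k<k_0$, we have $|\gamma|\le1-2^{-k-2}$ and $|1-\gamma|\le5\cdot2^{-k-2}$. For the last interval, we have $|\gamma|\le1+1/T$ and $|1-\gamma|\le2/T$. In both cases $\|v_l(\gamma)\|\le9R$. Parametrize the interval affinely by $\theta\in[-1,1]$. Cauchy's estimates then bound the first two derivatives of $v_l$ in $\theta$ by $CR$.

For a fixed facet and interval, the functions $(y,\theta)\mapsto\langle w(y),v_l(\gamma(\theta))\rangle/R$ thus have bounded gradients and Hessians on $[-1,1]^d$. Let $g$ be their maximum. For suitable constants, $(g+C_1\|\cdot\|^2)/C_2$ is convex and $1$-Lipschitz. Apply Lemma A.1 to this function in dimension $d$. Part (a) gives $|L_j(\|\cdot\|^2)|\lesssim\delta^2$, so part (b) gives $\mathbb E|L_jg|^2\lesssim\delta^3$.

In total, $O(\delta^{-d}\log2T)$ nodes are retained. Take $\delta=C(\log(2T)/r)^{1/d}$ and finish as in the proof of Theorem 4.1. If $\delta>1$, use $J_1=\emptyset$, for which the residual bound is trivial. ∎

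## D Covering Numbers for the Modulus of Continuity

We use Bronshtein's theorem [3]. For $k\ge1$ and $0<\eta\le1$, the convex $1$-Lipschitz functions on $[-1,1]^k$ that are bounded by $B$ have a uniform $\eta$-net of cardinality at most $\exp(C_{k,B}\eta^{-k/2})$.

Used directly, this gives the exponent $\eta^{-D/2}$. The next lemma improves it for the seminorm $\omega_\delta$ when $\eta>\delta^2$. This improvement produces the middle regime in (1.1).

**Lemma D.1.** *Let $D\ge2$ and $0<\eta\le\delta\le1$. Then $\mathcal C_T$ contains an $\eta$-net $\mathcal N$ for the seminorm $\omega_\delta$ with*
$$
\log|\mathcal N|\lesssim\min\{T\log(2/\eta),\ \delta\,\eta^{-d/2}\}.
$$

*Proof.* The first bound follows by rounding the $T+1$ coefficient vectors to a $c\eta$-net of the unit ball.

For the second, single out one coordinate and write $y=(t,z)$ with $z\in[-1,1]^{D-1}$. Put $\epsilon=1/\lceil\delta/\eta\rceil$ and $S=\epsilon\mathbb Z\cap[-1,1]$. Define
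$$
g_s(z):=\min_{|t|\le1}\big(g(t,z)-st\big),\qquad\tilde g(t,z):=\max_{s\in S}\big(st+g_s(z)\big).
$$

We claim that $g-\tilde g$ is $\epsilon$-Lipschitz in $t$. Fix $z$ and a point $t\in(-1,1)$ at which both functions are differentiable in $t$. The concave function $s\mapsto st+g_s(z)$ attains its maximum $g(t,z)$ at $s=\partial_tg(t,z)\in[-1,1]$. Its maximum over $S$ is therefore attained within $\epsilon$ of this value. Every maximizer over $S$ equals $\partial_t\tilde g(t,z)$. Hence $|\partial_t(g-\tilde g)|\le\epsilon$ for almost every $t$, which proves the claim.

Each $g_s$ with $s\in S$ is convex, $1$-Lipschitz and bounded by $\sqrt d+1$. For each of the $D$ coordinates and each $s\in S$, record an element of a fixed uniform $\eta$-net within $\eta$ of $g_s$. By Bronshtein's theorem in dimension $D-1$, the logarithm of the number of possible records is
$$
\lesssim(\delta/\eta)\,\eta^{-(D-1)/2}=\delta\eta^{-d/2}.
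$$
Suppose that $g$ and $g'$ have the same record. Then $\|\tilde g-\tilde g'\|_\infty\le2\eta$ for each choice of coordinate. Changing that coordinate by at most $\delta$ changes $g-g'$ by at most $2\epsilon\delta+4\eta\le6\eta$. Thus $\omega_\delta(g-g')\le6D\eta$. Choose one function for each record that occurs, and replace $\eta$ by $\eta/(6D)$. ∎

## E Proof of Theorem 4.6, Part 1

Fix $y_1,\dots,y_N\in[-1,1]^D$, and identify a function with its vector of values at these points. We first obtain from Lemma A.1 a single subspace that works for all inputs.

**Lemma E.1.** *For $0<\delta\le1$, there is a subspace $S\subset\mathbb R^N$ with $\dim S\lesssim\delta^{-D}$ such that*
$$
\operatorname{dist}(g-g',S)^2\lesssim N\delta^2\eta
$$
*whenever $g,g'\in\mathcal C_\infty$, $\eta>0$ and $\omega_\delta(g-g')\le\eta$.*

*Proof.* Take a finitely supported distribution on such triples $(g,g',\eta)$, and put $\xi=(g-g')/\sqrt\eta$. Apply Lemma A.1 to the random function that equals $g$ or $g'$ with equal probability. Let $P$ be the orthogonal projection onto the range of the matrix $(\lambda_{jv})$. Its rank is at most $k:=C\delta^{-D}$. Parts (a) and (b) give
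$$
\mathbb E\,\xi^\top(I-P)\xi\le\sum_j\mathbb E\frac{|L_j(g-g')|^2}{\eta}\lesssim\sum_j\mathbb E\big(|L_jg|+|L_jg'|\big)\lesssim N\delta^2 .
$$

The set $\mathcal P=\{P:\ 0\preceq P\preceq I,\ \operatorname{Tr}P\le k\}$ is compact and convex, and the left side is affine both in $P$ and in the distribution. By the minimax theorem, for each finite set of triples there is $P\in\mathcal P$ with $\xi^\top(I-P)\xi\le CN\delta^2$ on that set. By compactness, one $P$ works for all triples.

Let $S$ be spanned by the eigenvectors of this $P$ with eigenvalue at least $1/2$. Then $\dim S\le2k$ and $\operatorname{dist}(\xi,S)^2\le2\,\xi^\top(I-P)\xi$. ∎

We use the partial coloring theorem of Lovett and Meka [14, Theorem 4], with its tolerance sent to zero by compactness:

*If $v_i\in\mathbb R^N$ and $\lambda_i\ge0$ are finite families with $\sum_ie^{-\lambda_i^2/16}\le N/16$, then some $\chi\in[-1,1]^N$ has at least $N/2$ entries in $\{-1,1\}$ and satisfies $|\langle\chi,v_i\rangle|\le\lambda_i\|v_i\|$ for all $i$.*

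**Lemma E.2.** *Let $N\ge N_0(d)$ and $b\in[-1,1]^N$. There is $\chi\in[-1,1]^N$ with at least $N/2$ entries in $\{-1,1\}$ such that $\sum_j\chi_j|b_j|=0$ and*
$$
\sup_{g\in\mathcal C_T}\Big|\frac1N\sum_j\chi_jb_jg(y_j)\Big|\lesssim\mathcal E(N,T\log N).
$$

*Proof.* Products of vectors are taken entrywise.

**The case $D=1$.** Sort the points and split them into at most $N/64$ consecutive blocks, each containing at most $C$ points and having length at most $C/N$. Let $S$ consist of the vectors that are affine in $y_j$ on each block, so that $\dim S\le N/32$. On a block, $g$ differs from its chord by at most the length of the block times the increase of its slope there. These increases sum to at most $2$. So $g$ is within $O(1/N)$ of $S$ in $\ell^1$. Partial coloring with zero thresholds gives $\chi$ orthogonal to $bS$ and to $|b|$. The error is $O(N^{-2})$, as required.

**The case $D\ge2$.** Choose $\delta=CN^{-1/D}\le1$ so that the space $S$ of Lemma E.1 has dimension at most $N/32$. Let $\Pi$ be the orthogonal projection onto $(bS)^\perp$. Since $|b_j|\le1$, we have $\|\Pi(bu)\|\le\operatorname{dist}(u,S)$ for every $u$.

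Put $T'=T\log N$ and $\eta_l=2^{-l}\delta$. If $T'\ge N$, let $L$ be the first index with $\eta_L\le\delta^2$. Otherwise, let $L$ be the first index with $\eta_L\le\delta/N$. For $l\le L$, Lemma D.1 gives $\eta_l$-nets $\mathcal N_l$ with
$$
\log|\mathcal N_l|\le H_l:=C\min\{T',\ \delta\eta_l^{-d/2}\}.
$$
We may take $\mathcal N_0=\{0\}$.

Apply partial coloring with the following constraints.

- A basis of $bS$ and the vector $|b|$ have threshold $0$.
- For $1\le l\le L$, each vector $\Pi(b(g-g'))$ with $g\in\mathcal N_l$, $g'\in\mathcal N_{l-1}$ and $\omega_\delta(g-g')\le3\eta_l$ has threshold $4\sqrt{2H_l+l}$.

The sum in the hypothesis is at most $N/32+1+\sum_{l\ge1}e^{-l}\le N/16$.

Write $g\in\mathcal C_T$ as a telescoping sum along its approximants in the nets, plus a remainder. Bound each increment by its constraint and the remainder by the Cauchy–Schwarz inequality. Lemma E.1 gives
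$$
\frac{|\langle\chi,bg\rangle|}N\lesssim\frac\delta{\sqrt N}\sum_{l=1}^L\sqrt{\eta_lH_l}+\frac{\delta^{3/2}}{\sqrt N}+\delta\sqrt{\eta_L},\tag{E.1}
$$
where we used $\sum_l\sqrt{l\eta_l}\lesssim\sqrt\delta$. By the choice of $L$, the last two terms are $O(\mathcal E(N,T'))$.

Since $d\ge3$, the sequence $\delta\eta_l^{1-d/2}$ increases geometrically in $l$, while $T'\eta_l$ decreases geometrically. If $T'\ge N$, the first term of (E.1) is therefore
$$
\lesssim\delta N^{-1/2}\,\delta^{(3-d)/2}\asymp N^{-2/D}.
$$
If $T'<N$, we use that the two sequences cross at $\eta_*=(\delta/T')^{2/d}$. The first term is then
$$
\lesssim\delta\sqrt{\frac{T'\min\{\delta,\eta_*\}}N}\asymp\min\Big\{T'^{\frac12}N^{-\frac12-\frac3{2D}},\ (T'/N)^{\frac12-\frac1d}N^{-\frac2D}\Big\}.
$$
In both cases it is $O(\mathcal E(N,T'))$. ∎

*Proof of part 1.* For bounded $r$, use the zero network. Otherwise, treat the $2d$ facets separately. By (A.1), the nodes of one facet contribute $\sum_j\beta_jg(y_j)$, where $g\in\mathcal C_T$, $\beta_j=a_jc_j$ and $\sum_j|\beta_j|\le1$.

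Suppose that $N'>r/(2d)$ of these weights are nonzero. The $N=\lceil N'/2\rceil$ smallest of them have $|\beta_j|\le1/N$. Apply Lemma E.2 to these with $b_j=N\beta_j$. After replacing $\chi$ by $-\chi$ if necessary, at least $N/4$ entries equal $-1$.

Replace each selected $\beta_j$ by $(1+\chi_j)\beta_j$. This removes at least $N'/8$ nodes, preserves $\sum_j|\beta_j|$, and reverses no sign. It changes the output by $O(\mathcal E(N,T\log N))$.

Repeat until at most $r/(2d)$ nodes remain. The values of $N$ decrease geometrically and stay above $r/(4d)$. In this range,
$$
\mathcal E(N,T\log N)\lesssim(r/N)^{2/D}\sqrt{\log N/\log r}\ \,\mathcal E(r,T\log r).
$$
The errors therefore sum to $O(\mathcal E(r,T\log r))$. The path norm bound follows from $\|w_j\|\le\sqrt d\,c_j$. ∎

## F Proof of Theorem 4.6, Parts 2 and 3

Write $w=(w^0,w')\in\mathbb R\times\mathbb R^D$. To an IRNN $F$ with weights $(a_j,w_j)$, associate the linear functional
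$$
\nu_F(u):=\sum_{j:\,w_j^0>0}a_jw_j^0\,u(w_j'/w_j^0)
$$
on functions on $\mathbb R^D$. We construct many orthogonal test functions such that one input sequence probes $\nu_F$ on a whole group of them.

**Step 1: Parameters.** Let $1/\delta$ and $p$ be powers of two with $1\le p\le1/\delta$, and take $p=1$ if $D=1$. Put
$$
M=\max\{1,\delta p^2\},\qquad\eta=\delta/M,\qquad G=Mp^{D-1},
$$
and assume $2^dG\le T$. Let
$$
\Lambda=\operatorname{diag}(\delta,1/p,\dots,1/p),\qquad v=\det\Lambda,\qquad
\mathcal I=\{0,\dots,1/\delta-1\}\times\{0,\dots,p-1\}^{D-1}.
$$
Then $|\mathcal I|=1/v$. Since $M$ divides $1/\delta$, we can split $\mathcal I$ into blocks $I_1\times\dots\times I_D$ with $|I_1|=M$ and $|I_i|=p$ for $i\ge2$. Each block has $G$ elements.

Choose $Q$ orthogonal matrices $O$ such that the lines $\mathbb ROe_1$ make pairwise angles greater than $4\sqrt D\,\delta p$. By a packing argument, we can have $c(\delta p)^{1-D}\le Q\le(\delta p)^{1-D}$. The number $N=Q/v$ of pairs $\alpha=(O,k)$ with $k\in\mathcal I$ then satisfies
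$$
c\,\delta^{-D}\le N\le\delta^{-D}.
$$
For a function $u$ on $\mathbb R^D$, write $u_\alpha(y)=u(\Lambda^{-1}O^\top y-8k)$.

**Step 2: One sequence probes a block.** Let $u(\zeta)=(1-\|\zeta\|_1)_+$. We claim that every IRNN $F$ and every finite signed measure $\kappa$ on $\mathbb R^D$ satisfy
$$
\frac{\eta G}N\sum_\alpha\big|\nu_F((u*\kappa)_\alpha)\big|\lesssim\|F\|_{\infty,T}\int(1+\|z\|)\,d|\kappa|(z).\tag{F.1}
$$
Fix $O$, a block, and $z\in\mathbb R^D$, and put $\zeta=\Lambda^{-1}O^\top y-z$. For $k$ in the block, define
$$
g_0(y)=\eta\sum_{i=1}^D\sum_{l\in I_i}|\zeta_i-8l|,\qquad
\ell_k(y)=\eta\sum_{i=1}^D\sum_{l\in I_i}\operatorname{sgn}(k_i-l)(\zeta_i-8l),
$$
with $\operatorname{sgn}0=0$. The function $g_0$ is the maximum of $(M+1)(p+1)^{D-1}\le2^DG$ affine functions of $y$. Since $\eta M=\delta$ and $\eta p^2\le1$, their coefficient vectors in $\mathbb R^d$ have norm $O(1+\|z\|)$. The function $\ell_k$ is the average of the $2^D$ pieces that meet at $\zeta=8k$.

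We have $g_0-\ell_k\ge\eta\|\zeta-8k\|_1$, with equality when $\|\zeta-8k\|_1\le1$. Therefore $(\ell_k+\eta-g_0)_+=\eta\,u(\zeta-8k)$. These functions have disjoint supports. For every subset $A$ of the block, it follows that
$$
\max\Big\{g_0,\ \max_{k\in A}(\ell_k+\eta)\Big\}=g_0+\eta\sum_{k\in A}u(\zeta-8k).
$$

Let $K_A$ be the convex hull of the coefficient vectors of the affine functions on the left. There are at most $(2^D+1)G\le T$ of them. The vector of $\ell_k+\eta$ is obtained from a point of $K_\emptyset$ by increasing the constant coefficient. Hence $H_{K_A}(w)=H_{K_\emptyset}(w)$ when $w^0\le0$, and
$$
\sum_ja_j\big(H_{K_A}-H_{K_\emptyset}\big)(w_j)=\eta\sum_{k\in A}\nu_F\big(u(\zeta-8k)\big).
$$
A common translation of both polytopes does not change the left side. We may therefore move one generating point of $K_\emptyset$ to the origin. By Lemma 3.1 and homogeneity, the left side is $O((1+\|z\|)\|F\|_{\infty,T})$.

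Apply this with $A$ the set of positive terms, and then with $A$ the set of negative terms. Sum over the $N/G$ choices of $O$ and block, and integrate against $|\kappa|$. This proves (F.1).

**Step 3: Orthogonal test functions.** We use the Fourier kernel $e^{-2\pi i\langle\xi,\zeta\rangle}$. Meyer's wavelet $\varphi_1$ and scaling function $\varphi_0$ are real Schwartz functions, each with orthonormal integer translates. Their Fourier transforms are supported in $\frac13\le|\xi|\le\frac43$ and $|\xi|\le\frac23$, respectively [5]. Put
$$
\varphi(\zeta)=8^{-D/2}\varphi_1(\zeta_1/8)\prod_{i\ge2}\varphi_0(\zeta_i/8).
$$
On the support of $\widehat\varphi$ we have $\|\xi\|_\infty\le1/6$. There $\widehat u>0$, because $|\langle\xi,\zeta\rangle|\le1/6$ on the support of the even nonnegative function $u$. Hence $\varphi=u*\kappa$ for a fixed real Schwartz function $\kappa$, and (F.1) applies to $\varphi$.

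If $\xi$ is in the Fourier support of $\varphi_{(O,k)}$, then
$$
\frac1{24\delta}\le|(O^\top\xi)_1|\le\frac1{6\delta},\qquad|(O^\top\xi)_i|\le\frac p{12}\quad(i\ge2).
$$
Thus $0<\|\xi\|\le\sqrt D/(6\delta)$, and $\xi$ is within angle $2\sqrt D\,\delta p$ of $\mathbb ROe_1$. Different matrices $O$ therefore give disjoint Fourier supports. Consequently
$$
\int\varphi_\alpha\varphi_{\alpha'}=v\,\mathbf 1[\alpha=\alpha'].
$$

**Step 4: The network.** For signs $\varepsilon\in\{-1,1\}^N$, put
$$
\rho=Q^{-1/2}\sum_O\rho_O,\qquad\rho_O=\sum_{k\in\mathcal I}\varepsilon_{(O,k)}\varphi_{(O,k)},\qquad s=\sqrt{v/N}.
$$
Then $\int\rho^2=1$ and $\int\rho\varphi_\alpha=s\varepsilon_\alpha$.

The points $8\Lambda k$ lie in $[0,8]^D$, and $\Lambda^{-1}$ does not decrease distances. The rapid decay of $\varphi$ therefore gives $|\rho_O(y)|\lesssim(1+\|y\|)^{-D-1}$. For each $i$, the functions $y_i\rho_O$ still have disjoint Fourier supports, so they are orthogonal. Hence $\int\|y\|^2\rho^2\lesssim1$, uniformly in $\varepsilon$.

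Let $\beta=\delta/\sqrt D$. A product of two of the functions $\varphi_\alpha$, $\rho$, $y_i\rho$ has Fourier support in $\|\xi\|<1/\beta$. By Poisson summation, its integral equals $\beta^D$ times its sum over the grid $\beta\mathbb Z^D$. All the preceding integral relations therefore hold on this grid. In particular, for a constant $C_0\ge\sqrt D$ independent of $\varepsilon$,
$$
\beta^D\sum_{y\in\beta\mathbb Z^D,\ \|y\|>C_0}\rho(y)^2\le\frac1{64}.
$$

Let $f$ have one node for each grid point $y$ with $\|y\|\le C_0$, with input weight $(1,y)$ and output weight $\beta^D\rho(y)$. Its input weights do not depend on $\varepsilon$, and its width satisfies $N\le m\le CN$. The Cauchy–Schwarz inequality gives $V(f)\lesssim1$.

Bessel's inequality on the grid gives $\sum_\alpha|\nu_f(\varphi_\alpha)-s\varepsilon_\alpha|^2\le v/64$. Hence
$$
\sum_\alpha|\nu_f(\varphi_\alpha)-s\varepsilon_\alpha|\le Ns/8.\tag{F.2}
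$$

**Step 5: Choice of signs.** Assume $N\ge C_1r$ with $C_1$ large. For a pruning $f^\sharp$ with at most $r$ nodes, the vector $(\nu_{f^\sharp}(\varphi_\alpha))_\alpha$ lies in one of $\binom mr$ subspaces of dimension at most $r$. These subspaces do not depend on $\varepsilon$.

An arrangement of $N$ hyperplanes in $\mathbb R^r$ has at most $\sum_{i\le r}2^i\binom Ni\le(2eN/r)^r$ faces. These vectors therefore have at most $(CN/r)^{2r}$ sign patterns in $\{-1,0,1\}^N$. By Hoeffding's inequality, a uniformly random $\varepsilon$ agrees with a fixed pattern in more than $3N/4$ places with probability at most $e^{-N/8}$. For large $C_1$, some $\varepsilon$ thus disagrees with every pattern in at least $N/4$ places. Fix this $\varepsilon$.

Each disagreement gives $|s\varepsilon_\alpha-\nu_{f^\sharp}(\varphi_\alpha)|\ge s$. By (F.2), we obtain $\sum_\alpha|\nu_{f-f^\sharp}(\varphi_\alpha)|\ge Ns/8$. Since $\eta G=\delta p^{D-1}$ and $s\ge\delta^{(D+1)/2}p^{-(D-1)/2}$, inequality (F.1) yields
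$$
\|f-f^\sharp\|_{\infty,T}\gtrsim\eta Gs\ge\delta^{(D+3)/2}p^{(D-1)/2}.\tag{F.3}
$$

Choose $\delta\asymp r^{-1/D}$ small enough that $N\ge C_1r$ for every $p$. For $D=1$, (F.3) is already the required bound. For $D\ge2$, let $p\le1/\delta$ be the largest power of two with
$$
G=\max\{p^{D-1},\ \delta p^{D+1}\}\le T/2^d.
$$
The value $p=1$ is admissible because $T\ge2^d$. Maximality gives
$$
p^{(D-1)/2}\gtrsim\min\big\{T^{1/2},\ (T/\delta)^{\frac12-\frac1d},\ \delta^{-(D-1)/2}\big\}.
$$
The right side of (F.3) is therefore $\gtrsim\mathcal E(r,T)$. Dividing $f$ by a constant makes $V(f)\le1$ and proves part 2.

**Step 6: Arbitrary input weights.** Now choose $\delta$ so that $N\asymp r\log r$, with a large constant. Replace $\kappa$ by its Riemann sum $\tilde\kappa$ on $[-N,N]^D$ with mesh $N^{-3}$. This measure has at most $N^C$ atoms, and $\int(1+\|z\|)\,d|\tilde\kappa|\lesssim1$.

Since $u$ is Lipschitz and $\kappa$ is Schwartz, $\tilde\varphi=u*\tilde\kappa$ satisfies $\|\tilde\varphi-\varphi\|_\infty\lesssim N^{-2}$. We have $s\ge1/N$ and $V(f)\lesssim1$. So (F.2) holds for $\tilde\varphi$ with $3Ns/16$ on the right.

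The functions $\tilde\varphi_\alpha$ are continuous, and all of them are affine on each cell of one arrangement of at most $N^C$ hyperplanes in $\mathbb R^D$. As $y$ varies, the vector $(\tilde\varphi_\alpha(y))_\alpha$ therefore stays in a union of at most $N^C$ subspaces of dimension at most $d$.

For any IRNN $f^\sharp$ with $r$ nodes, $(\nu_{f^\sharp}(\tilde\varphi_\alpha))_\alpha$ thus lies in one of $N^{Cr}$ fixed subspaces of dimension at most $dr$. These have at most $N^{C'r}$ sign patterns in total, which is less than $e^{N/8}$ by the choice of $N$. Repeating Step 5 with $\tilde\varphi$ gives (F.3) with $\delta\asymp(r\log r)^{-1/D}$. This proves part 3. ∎
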